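# How Much Capital Is Excess-of-Loss Reinsurance Worth? A Sharp Bound for Cheap Reinsurance with Regime-Switching Claim Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper measures the advantage of excess-of-loss over proportional reinsurance for an insurer that maximizes expected discounted dividends. The surplus is a diffusion, reinsurance is cheap, and a finite-state Markov chain modulates the claim rate. The claim size $Y$ has finite variance and the same law in every regime. We prove that the advantage is worth at most an explicit amount $\Delta$ of extra initial capital, which depends on the law of $Y$ alone. For every irreducible chain, $\Delta$ is the smallest amount that suffices for all discount rates and initial surpluses. It is finite if and only if $E[Y^2\log^+Y]<\infty$. We also find the sharp bound on the difference of the two value functions at each surplus level.

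**Key Words.** Singular control, dividend policy, excess-of-loss reinsurance, proportional reinsurance, regime switching, capital equivalent.

## 1 Introduction

Since de Finetti [6], expected discounted dividends have served as a measure of the value of an insurance company. For a diffusion surplus with cheap reinsurance, Højgaard and Taksar [7] solved the dividend problem under proportional treaties. Asmussen, Højgaard and Taksar [1] solved it under excess-of-loss treaties and showed that these give the larger value. The superiority of excess-of-loss treaties has since been extended to dependent classes of business [5] and to collaborating lines [2].

Regime-switching models allow business conditions to change at random. Optimal dividend policies for such diffusions without reinsurance were obtained in [8, 10]. Proportional reinsurance with switching triggered by the surplus was treated recently in [11]. Jin, Yin and Zhu [9] gave a numerical method for reinsurance and dividends under Markov switching. In their examples the regime determines the claim rate, and they tabulate the values of the two treaties side by side. Excess-of-loss wins, but by a small margin, which is nearly the same in two regimes whose claim rates differ by a factor of ten.

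This suggests a question. *How much extra initial capital does an insurer confined to proportional treaties need in order to be worth as much as one using excess-of-loss treaties?* Both values grow like $1/r$ as the discount rate $r$ decreases, and the better treaty is available throughout the life of the company. One might therefore expect the amount to be unbounded.

We show that, for cheap reinsurance with a modulated claim rate and a fixed claim law of finite variance, the amount is at most

$$\Delta=\int_0^\infty\log\frac{\max_{u\ge0}E\big[(Y\wedge u)-(Y\wedge u)^2/(2t)\big]}{\max_{0\le u\le1}E\big[uY-(uY)^2/(2t)\big]}\,dt. \tag{1.1}$$

The bound does not involve the surplus, the discount rate, the claim rates or the generator. It is sharp for each irreducible generator, and it is finite exactly when $E[Y^2\log^+Y]<\infty$. For exponential claims it is about $0.87$ times the mean claim.

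With one regime, the two values can be compared through the explicit solutions in [1, 7], which are the closest earlier results. To our knowledge, neither (1.1) nor the moment criterion has been noted even in that case. With switching, we have no such formulas to compare. We instead transform the unknown proportional value function into a supersolution of the excess-of-loss problem, by topping up the surplus to a random level of mean $\Delta$.

The transformation works because of a third-order inequality for the proportional value function. We prove that inequality by an iteration over regimes of the kind used by Jiang and Pistorius [8]. The idea that inequalities of this type survive averaging is due to Carroll and Kimball [4], in consumption theory.

Section 2 describes the model and states the results. Section 3 studies the proportional problem, and Section 4 proves the bounds and their sharpness. Section 5 contains examples, and Section 6 closes with some remarks. An auxiliary one-regime problem is solved in the appendix.

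## 2 Formulation

Let $\alpha(\cdot)$ be a Markov chain on $\mathcal M=\{1,\dots,m\}$ with constant generator $Q=(q_{ij})$, and put $q_i=-q_{ii}$. In regime $i$, claims arrive at rate $\beta_i>0$. The claim size $Y>0$ has the same tail $\bar F$ in all regimes, and we write
$$\mu=EY,\qquad \sigma^2=EY^2<\infty,\qquad \rho=\sigma^2/\mu .$$

The retained claim is $Y^u=uY$, $u\in[0,1]$, under proportional reinsurance. It is $Y^u=Y\wedge u$, $u\in[0,\infty]$, under excess-of-loss reinsurance. As in [9, Section 5], the surplus satisfies
$$dX(t)=\beta_{\alpha(t)}E[Y^{u(t)}]\,dt+\sqrt{\beta_{\alpha(t)}E[(Y^{u(t)})^2]}\,dw(t)-dZ(t),\qquad X(0^-)=x, \tag{2.1}$$
where the moments are taken over $Y$ only.

Let $\tau$ be the first time at which $X=0$. A pair $(u,Z)$ is admissible if it is progressively measurable, $Z$ is càdlàg and nondecreasing with $Z(0^-)=0$, and $X\ge0$ on $[0,\tau]$. We allow any filtered probability space on which $w$ is a Brownian motion and $\alpha$ is a Markov chain with generator $Q$. The payoff is $E_{x,i}\int_{[0,\tau]}e^{-rt}dZ(t)$, with $r>0$. Its supremum is denoted by $V_i(x)$ for proportional reinsurance and by $\widehat V_i(x)$ for excess-of-loss reinsurance. A hat always refers to the second treaty.

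For $k\ge0$, let $\Psi(k)$ and $\widehat\Psi(k)$ be the maxima of $E[Y^u]-\frac k2E[(Y^u)^2]$ under the two treaties. The maximizers are $u=1\wedge(\rho k)^{-1}$ and $u=1/k$, respectively, and
$$\Psi(k)=\begin{cases}\mu(1-\rho k/2),&k\le1/\rho,\\ \mu/(2\rho k),&k\ge1/\rho,\end{cases}\qquad
\widehat\Psi(k)=\int_0^\infty\bar F(y)(1-ky)^+dy. \tag{2.2}$$

Both functions are decreasing bijections from $[0,\infty)$ onto $(0,\mu]$. Call their inverses $K$ and $\widehat K$, and set $K=0$ on $[\mu,\infty)$. Then $K(z)=\Theta(z)/z$, where
$$\Theta(z)=\begin{cases}\mu/(2\rho),&0\le z\le\mu/2,\\ (2/\rho)\,z\,(1-z/\mu)^+,&z\ge\mu/2.\end{cases}$$
The function $\Theta$ is Lipschitz and nonincreasing. We compare the treaties through
$$\eta(z)=1-K(z)/\widehat K(z),\qquad 0<z<\mu .$$

**Lemma 2.1.** *The function $k\widehat\Psi(k)$ is nondecreasing. The function $\eta$ is continuous and nonincreasing, with $\eta(0+)=1-\mu/\rho$ and $\eta(\mu-)=0$; in particular, $\widehat\Psi\ge\Psi$. Moreover,*
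$$\Delta=\int_0^\mu\frac{\eta(z)}{\Theta(z)}\,dz, \tag{2.3}$$
*and $\Delta<\infty$ if and only if $E[Y^2\log^+Y]<\infty$.*

**Proof.** Put $S(t)=E[((Y-t)^+)^2]$. By (2.2),
$$k\widehat\Psi(k)=\int_0^1\bar F(s/k)(1-s)\,ds,\qquad \widehat\Psi(k)=\mu-\tfrac k2\big(\sigma^2-S(1/k)\big).$$
The first expression is nondecreasing in $k$, with limit $1/2$.

Let $k=\widehat K(z)$. For $z\le\mu/2$ we have $\eta(z)=1-\Theta(0)/(k\widehat\Psi(k))$. For $z\ge\mu/2$ we have $K(z)=2(\mu-z)/\sigma^2$, so $\eta(z)=S(1/k)/\sigma^2$. Both expressions are nondecreasing in $k$, and the assertions about $\eta$ follow.

By (1.1), $\Delta$ is the integral of $dz\,dt/z$ over the set $\{\Psi(1/t)<z<\widehat\Psi(1/t)\}$. Integrating first in $t$ gives $\int_0^\mu(1/K-1/\widehat K)\,dz/z$, which is (2.3).

For $t\le\rho$, the integrand in (1.1) is at most $\log(\rho/\mu)$. For $t\ge\rho$ it equals
$$\log\Big(1+\frac{S(t)}{\mu(2t-\rho)}\Big),$$
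which lies between two positive multiples of $S(t)/t$. Since $\int_\rho^y(y-t)^2\,dt/t=y^2\log y+O(y^2)$ as $y\to\infty$, Tonelli's theorem gives the criterion. $\Box$

Define increasing bijections $g,\widehat g:[0,\infty)\to[0,\mu)$ by
$$x=\int_0^{g(x)}\frac{dz}{\Theta(z)}=\int_0^{\widehat g(x)}\frac{1-\eta(z)}{\Theta(z)}\,dz. \tag{2.4}$$
Then $\widehat g\ge g$ and $g'=\Theta(g)$. Explicitly, $g(x)=\mu x/(2\rho)$ for $x\le\rho$, and $g(x)=\mu/(1+e^{2-2x/\rho})$ for $x\ge\rho$. Put
$$D(x)=\Delta+\mu\int_x^\infty\Big(\frac1{g(s)}-\frac1{\widehat g(s)}\Big)ds,\qquad x>0.$$
Like $\Delta$, the function $D$ depends only on the law of $Y$.

**Theorem 2.2.** *Suppose that $E[Y^2\log^+Y]<\infty$. For every generator $Q$, all claim rates $\beta_j>0$, every $r>0$, and all $x>0$ and $i\in\mathcal M$,*
$$V_i(x)\le\widehat V_i(x)\le V_i(x+\Delta), \tag{2.5}$$
$$\widehat V_i(x)-V_i(x)\le D(x)\le\mu\Delta/g(x). \tag{2.6}$$

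**Theorem 2.3.** *Fix an irreducible generator $Q$ and the claim rates. Assume only that $EY^2<\infty$, so that $\Delta$ may be infinite.*

(i) *For every $x>0$ and $i\in\mathcal M$, $\widehat V_i(x)-V_i(x)\to D(x)$ as $r\downarrow0$.*

(ii) *For every $d\in(0,\Delta)$ there are $L,r_0>0$ such that $\widehat V_i(x)\ge V_i(x+d)$ for all $x\ge L$, $i\in\mathcal M$ and $r\le r_0$.*

Thus neither $\Delta$ in (2.5) nor $D(x)$ in (2.6) can be lowered, even for one given irreducible chain. If $E[Y^2\log^+Y]=\infty$, no finite amount of capital suffices for all $r$.

The proofs use a standard verification argument. For a function $v$ with $v'>0\ge v''$, and a vector of functions $W=(W_i)$, write
$$k_v=-\frac{v''}{v'},\quad N[v]=v'\Psi(k_v),\quad \widehat N[v]=v'\widehat\Psi(k_v),\quad R_i[W]=rW_i-\sum_jq_{ij}W_j .$$
The quasi-variational inequalities of the proportional problem then read $\max\{\beta_iN[V_i]-R_i[V],\,1-V_i'\}=0$.

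**Lemma 2.4.** *Let $W_i\in C[0,\infty)\cap C^2(0,\infty)$, $i\in\mathcal M$, be nonnegative and concave, with $W_i'\ge1$.*

(a) *If $\beta_iN[W_i]\le R_i[W]$ on $(0,\infty)$ for all $i$, then $V\le W$.*

(b) *Suppose that, for each $i$, $W_i(0)=0$ and there is $b_i\in(0,\infty)$ with $\beta_iN[W_i]\ge R_i[W]$ on $(0,b_i]$ and $W_i'=1$ on $[b_i,\infty)$. Then $V\ge W$.*

*Both statements also hold with $\widehat N,\widehat V$ in place of $N,V$.*

**Proof.** (a) For an admissible pair and $\varepsilon>0$, apply Itô's formula to $e^{-rt}W_{\alpha(t)}(X(t)+\varepsilon)$ up to $\tau$. The drift is nonpositive, and each payment lowers $W$ by at least the amount paid. Since $W\ge0$, localization shows that the payoff is at most $W_i(x+\varepsilon)$. Let $\varepsilon\downarrow0$.

(b) In regime $i$, use the retention attaining the maximum in $N[W_i]$, and pay out all surplus above $b_i$. The coefficients are continuous and the variance is positive on $(0,b_i]$. Hence the reflected diffusion exists, between switching times, until it reaches a small level $\varepsilon>0$. At that time pay out the remaining surplus. The surplus is bounded, so Itô's formula shows that the payoff is at least $W_i(x)-\max_jW_j(\varepsilon)$. Let $\varepsilon\downarrow0$. The same arguments apply to the second treaty. $\Box$

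## 3 The Proportional Problem

The aim of this section is to show that $N[V_i]$ is nondecreasing in the surplus. With one regime this is immediate, because $\beta N[V]=rV$ below the dividend barrier. With switching, the right-hand side is a difference of increasing functions, and an argument is needed.

Let $\mathcal C$ be the class of continuous concave functions $f$ on $[0,\infty)$ such that:

- $f(0)=0$, and $f'$ is a positive constant for large $x$;
- $f''$ exists and is locally Lipschitz on $(0,\infty)$;
- $N[f]$ is nondecreasing.

**Lemma 3.1.** *The class $\mathcal C$ is closed under sums and positive multiples. If $f\in\mathcal C$ and $z=\Psi(k_f)$, then*
$$z'=\Theta(z)+\frac{N[f]'}{f'}\quad\text{a.e.},\qquad z\ge g. \tag{3.1}$$

**Proof.** The function $N[f]$ is locally Lipschitz. With $u=1\wedge(\rho k_f)^{-1}$, differentiation gives $N[f]'=u\mu f''+\frac12u^2\sigma^2f'''$ a.e. Thus $N[f]$ is nondecreasing if and only if
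$$f'''\ge\max\Big\{\frac{2|f''|}{\rho},\ \frac{2(f'')^2}{f'}\Big\}\quad\text{a.e.}$$
The right-hand side is convex and positively homogeneous in $(f',f'')$, and hence subadditive. This proves the first assertion.

Differentiating $z=N[f]/f'$ and using $zk_f=\Theta(z)$ gives the identity in (3.1). So $z>0$ and $z'\ge\Theta(z)$. Comparison with $g'=\Theta(g)$, $g(0)=0$, yields $z\ge g$. $\Box$

The next proposition handles one regime when the values in the other regimes are given. It is proved in the appendix.

**Proposition 3.2.** *Let $a>0$, and let $f\in\mathcal C\cup\{0\}$ satisfy $f'(\infty)<1$. There is $v\in\mathcal C$ with $v'(\infty)=1$ such that, on $(0,\infty)$, $v>f$ and*
$$v''=-v'K\Big(\frac{v-f}{av'}\Big). \tag{3.2}$$
*It satisfies $aN[v]\le v-f$, with equality wherever $v'>1$. If $\tilde v$ corresponds to $\tilde f$ and the same $a$, then $\sup|v-\tilde v|\le\sup|f-\tilde f|$.*

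**Theorem 3.3.** *Each $V_i$ belongs to $\mathcal C$. There is $b_i\in(0,\infty)$ such that $V_i'=1$ on $[b_i,\infty)$, and*
$$\beta_iN[V_i]\le R_i[V]\ \text{ on }(0,\infty),\quad\text{with equality on }(0,b_i]. \tag{3.3}$$
*In particular, with $z_i=\Psi(k_{V_i})$,*
$$N[V_i]\le\mu,\qquad z_i\ge g,\qquad 1\le V_i'\le\mu/g. \tag{3.4}$$

**Proof.** Start from $v_i^0(x)=x$. Let $v_i^{n+1}$ be the function given by Proposition 3.2 for
$$a_i=\frac{\beta_i}{r+q_i},\qquad f_i^n=\frac1{r+q_i}\sum_{j\ne i}q_{ij}v_j^n .$$
Lemma 3.1 shows that the proposition applies at every step. The difference $v^1-v^0$ is bounded, and successive differences contract by the factor $\max_iq_i/(r+q_i)<1$. Hence $v^n$ converges uniformly on $[0,\infty)$ to a limit $v$. Each $v_i$ is continuous and concave, vanishes at $0$, and differs from $x$ by a bounded function.

By concavity, the first derivatives of the iterates are locally bounded on $(0,\infty)$, uniformly in $n$. By (3.1), the argument of $K$ in (3.2) is at least $g$, so the second derivatives are bounded in the same sense. Therefore the first derivatives converge locally uniformly, and by (3.2) so do the second derivatives.

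It follows that $v_i$ solves (3.2) with $f_i=\lim_nf_i^n$, and that $v_i''$ is locally Lipschitz. Also $v_i'\ge1$, and $N[v_i]$ is nondecreasing and at most $\mu$. Since $(r+q_i)(v_i-f_i)=R_i[v]$, we have $\beta_iN[v_i]\le R_i[v]$, with equality wherever $v_i'>1$.

Let $b_i=\inf\{x>0:v_i'(x)=1\}$. This is finite because $R_i[v](x)=rx+O(1)$, and positive because $R_i[v](0)=0<\beta_i\mu$. Thus $v_i\in\mathcal C$, and Lemma 2.4 gives $v=V$. Finally, (3.4) follows from (3.1) and $V_i'=N[V_i]/z_i$. $\Box$

**Remark 3.4.** Let $U$ be an antiderivative of $1/g$. It maps $(0,\infty)$ onto $\mathbb R$. Since $k_U=K(g)$, we have $N[U]=1$, with maximizing retention $1\wedge(x/\rho)$. This is the growth-optimal rule familiar from problems of reaching a goal quickly; see [3]. The inequality $z_i\ge g$ says that the dividend-optimal retention is at least this large in every regime.

## 4 Comparison of the Two Treaties

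Section 4.1 constructs a supersolution and proves Theorem 2.2. Section 4.2 describes the proportional problem for small $r$. Section 4.3 uses that description to construct subsolutions and prove Theorem 2.3.

### 4.1 A Random Top-Up of the Surplus

**Proof of Theorem 2.2.** Since $\widehat N\ge N$, Lemma 2.4(b) with $W=V$ gives $\widehat V\ge V$.

For the upper bounds, put $G(y)=\eta(g(y))$. By Lemma 2.1, $G$ is continuous and nonincreasing, $0\le G\le1-\mu/\rho$, and $\int_0^\infty G=\Delta$. Let $\xi\ge0$ be a random variable with $P(\xi>y)=G(y)$ for $y>0$. Relate $x$ and $y$ by the increasing bijection
$$x=\int_0^y(1-G(s))\,ds .$$
Then
$$y\ge x,\qquad g(y)=\widehat g(x),\qquad E[y\vee\xi]=y+\int_y^\infty G=x+\Delta. \tag{4.1}$$

Define
$$W_i(x)=E\,V_i(y\vee\xi)=V_i(y)+\int_y^\infty G(s)V_i'(s)\,ds .$$
Differentiation gives
$$W_i'(x)=V_i'(y)\ge1,\qquad W_i''(x)=\frac{V_i''(y)}{1-G(y)}\le0 .$$

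We verify the hypothesis of Lemma 2.4(a) for the excess-of-loss problem. Suppose that $z_i(y)<\mu$. Since $z_i\ge g$ and $\eta$ is nonincreasing, $G(y)\ge\eta(z_i(y))$. Hence
$$k_{W_i}(x)=\frac{K(z_i(y))}{1-G(y)}\ge\widehat K(z_i(y)),$$
and so $\widehat\Psi(k_{W_i}(x))\le z_i(y)$. This last inequality is trivial when $z_i(y)=\mu$. In both cases,
$$\widehat N[W_i](x)\le N[V_i](y).$$

The law of $\xi$ and the map $x\mapsto y$ are the same in all regimes. By (3.3) and the monotonicity of $N[V_i]$,
$$R_i[W](x)=E\,R_i[V](y\vee\xi)\ge\beta_i\,E\,N[V_i](y\vee\xi)\ge\beta_iN[V_i](y)\ge\beta_i\widehat N[W_i](x).$$
Lemma 2.4(a) now yields
$$\widehat V_i(x)\le E\,V_i(y\vee\xi). \tag{4.2}$$
Jensen's inequality and (4.1) give (2.5).

Next, $V_i'\le\mu U'$ by (3.4), and $y\vee\xi\ge x$. So (4.2) implies
$$\widehat V_i(x)-V_i(x)\le\mu\big(E\,U(y\vee\xi)-U(x)\big).$$
On $[x,\infty)$ we have $1/\mu\le U'\le1/g(x)$. By (4.1), the right-hand side therefore lies between $\Delta$ and $\mu\Delta/g(x)$, and it tends to $\Delta$ as $x\to\infty$. Its derivative in $x$ is $\mu(1/\widehat g(x)-1/g(x))$. It thus equals $D(x)$, which proves (2.6). $\Box$

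### 4.2 Small Discount Rates

For the rest of this section $Q$ is irreducible. Let $\pi$ be its stationary law, and put $\bar\beta=\sum_i\pi_i\beta_i$.

**Lemma 4.1.** *For every $i$, as $r\downarrow0$, we have $z_i\to g$ uniformly on $(0,\infty)$, $b_i\to\infty$, and $V_i'\to\mu/g$ locally uniformly.*

**Proof.** Fix $0<x<B$. Use the retention $1\wedge(X/\rho)$ and the dividend barrier $B$ in all regimes. Apart from the reflection at $B$, the process $\log X$ has bounded coefficients, so ruin does not occur. By Remark 3.4 and Itô's formula,
$$U(X(t))=U(x)+\int_0^t\beta_{\alpha(s)}\,ds-\frac{Z(t)}{g(B)}+M(t),$$
where $M$ is a Brownian integral with bounded integrand. Start $\alpha$ from $\pi$. Since $U(X)\le U(B)$,
$$EZ(t)\ge g(B)\big(\bar\beta t+U(x)-U(B)\big). \tag{4.3}$$
The payoff equals $r\int_0^\infty e^{-rt}EZ(t)\,dt$, and $B$ is arbitrary. Consequently
$$\liminf_{r\downarrow0}\ r\sum_i\pi_iV_i(x)\ge\bar\beta\mu. \tag{4.4}$$

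Let $r\le1$. On $(0,b_i)$, (3.3) gives $\beta_iN[V_i]'\le(1+q_i)V_i'$, while $N[V_i]'=0$ beyond $b_i$. Also $z_i(0+)=0$, since $z_i\le N[V_i]\le R_i[V]/\beta_i$. By (3.1),
$$z_i(x)\le c_0x,\qquad c_0=\Theta(0)+\max_j\frac{1+q_j}{\beta_j}.$$
As $z_i(b_i)=\mu$, every barrier is at least $\mu/c_0$.

Fix $0<\delta<\mu/c_0$. Averaging the equalities (3.3) against $\pi$ gives
$$\sum_i\pi_i\beta_iN[V_i](\delta)=r\sum_i\pi_iV_i(\delta).$$
Since $N[V_i]\le\mu$, (4.4) forces $N[V_i](\delta)\to\mu$ for each $i$. By monotonicity, $N[V_i]\to\mu$ uniformly on $[\delta,\infty)$.

We have $\Theta(z_i)\le\Theta(g)$ and $V_i'\ge1$, so (3.1) gives $(z_i-g)'\le N[V_i]'$. Hence
$$0\le z_i-g\le c_0\delta+\mu-N[V_i](\delta)\quad\text{on }(0,\infty).$$
Letting $r\downarrow0$ and then $\delta\downarrow0$ proves the first assertion. The other two follow from $z_i(b_i)=\mu$ and $V_i'=N[V_i]/z_i$. $\Box$

### 4.3 Sharpness

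**Proof of Theorem 2.3.** If $\Delta=0$, the result follows from Theorem 2.2. Otherwise $\{\eta>0\}$ is an open interval with left endpoint $0$. Choose a nonzero continuous function $\lambda\ge0$ with compact support in this interval, such that $\lambda<\eta$ throughout the interval. Let $s_1$ be the right endpoint of its support.

*Step 1: a change of variable.* Define $g_\lambda$ as $\widehat g$ was defined in (2.4), with $\lambda$ in place of $\eta$. Put
$$d_\lambda=\int_0^\mu\frac{\lambda(z)}{\Theta(z)}\,dz,\qquad L=g_\lambda^{-1}(s_1).$$
Then $g_\lambda=g$ near $0$, and $g_\lambda(x)=g(x+d_\lambda)$ for $x\ge L$. Define $\Xi$ by
$$U(\Xi(x))=U(L+d_\lambda)-\int_x^L\frac{ds}{g_\lambda(s)},\qquad x>0.$$
This function is $C^2$ and does not depend on $r$. It satisfies $\Xi(0+)=0$ and $\Xi'=g(\Xi)/g_\lambda$, and $\Xi(x)=x+d_\lambda$ for $x\ge L$.

For $x\le L$, changing variables in the definition gives
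$$\int_{g(\Xi(x))}^{s_1}\frac{dz}{z\Theta(z)}=\int_{g_\lambda(x)}^{s_1}\frac{1-\lambda(z)}{z\Theta(z)}\,dz .$$
Hence $g(\Xi)\ge g_\lambda$, that is, $\Xi'\ge1$. Since $g_\lambda'\ge\Theta(g_\lambda)\ge\Theta(g(\Xi))$,
$$-\frac{\Xi''}{\Xi'}=\frac{g_\lambda'-\Theta(g(\Xi))}{g_\lambda}\ge0. \tag{4.5}$$
Near $0$, both terms in the numerator equal $\Theta(0)$. Thus $\Xi''=0$ outside some interval $[l,L]$ with $l>0$.

*Step 2: a subsolution.* Put $W_i=V_i\circ\Xi$. This function is concave, with $W_i(0)=0$, $W_i'\ge1$, and
$$k_{W_i}=\Xi'k_{V_i}(\Xi)-\Xi''/\Xi' .$$
We claim that, for small $r$,
$$\widehat N[W_i]\ge N[V_i]\circ\Xi\quad\text{on }(0,\infty). \tag{4.6}$$

Outside $[l,L]$, write $k=k_{V_i}(\Xi)$. Lemma 2.1 and $\Xi'\ge1$ give $\Xi'\widehat\Psi(\Xi'k)\ge\widehat\Psi(k)\ge\Psi(k)$, which is (4.6).

On $[l,L]$, use $k_{V_i}\le K(g)$ together with (4.5) to get
$$k_{W_i}\le\frac{g_\lambda'}{g_\lambda}=\frac{K(g_\lambda)}{1-\lambda(g_\lambda)}<\widehat K(g_\lambda).$$
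The strict inequality is between continuous functions that do not depend on $r$. So there is $\varepsilon>0$, independent of $r$, such that $\widehat\Psi(k_{W_i})\ge(1+\varepsilon)g_\lambda$ on $[l,L]$. By Lemma 4.1, for small $r$,
$$\widehat N[W_i]\ge(1+\varepsilon)V_i'(\Xi)\,g(\Xi)\ge V_i'(\Xi)\,z_i(\Xi)=N[V_i]\circ\Xi\quad\text{on }[l,L].$$
This proves (4.6).

For small $r$ we also have $b_i>L+d_\lambda$ for all $i$. Since $R_i[W]=R_i[V]\circ\Xi$, (3.3) and (4.6) allow us to apply Lemma 2.4(b) with barriers $b_i-d_\lambda$. We obtain
$$\widehat V_i(x)\ge V_i(\Xi(x)),\qquad x>0. \tag{4.7}$$

*Step 3: passage to the limit.* For $x\ge L$, (4.7) reads $\widehat V_i(x)\ge V_i(x+d_\lambda)$. For any fixed $x>0$, (4.7) and Lemma 4.1 give
$$\liminf_{r\downarrow0}\big(\widehat V_i(x)-V_i(x)\big)\ge\mu\big(U(\Xi(x))-U(x)\big)=d_\lambda+\mu\int_x^\infty\Big(\frac1g-\frac1{g_\lambda}\Big)ds .$$
The equality holds because both sides have the same derivative and the same limit at infinity.

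Now let $\lambda$ increase to $\eta$ along a sequence. Then $d_\lambda\uparrow\Delta$, which proves (ii). Also $g_\lambda\uparrow\widehat g$, so the last expression increases to $D(x)$. This proves (i) when $\Delta=\infty$, and together with (2.6) it proves (i) when $\Delta<\infty$. $\Box$

## 5 Examples

We first evaluate the bound for the two claim distributions used in [9] and for a heavy-tailed family. We then turn to the second payoff considered there.

### 5.1 Discounted Dividends

**Example 5.1.** Let $Y$ be exponential with mean $1$. Then $\rho=2$ and $\widehat\Psi(1/t)=1-(1-e^{-t})/t$, so
$$\Delta=\int_0^2\log\frac{4(t-1+e^{-t})}{t^2}\,dt+\int_2^\infty\log\Big(1+\frac{e^{-t}}{t-1}\Big)dt .$$
Numerical quadrature gives $\Delta\approx0.87$.

**Example 5.2.** Let $Y$ be uniform on $[0,1]$. Then $\rho=2/3$, and $\widehat\Psi(1/t)=t(3-t)/6$ for $t\le1$. The integrand in (1.1) vanishes for $t\ge1$, and
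$$\Delta=\int_0^{2/3}\log\frac{4(3-t)}9\,dt+\int_{2/3}^1\log\frac{t^2(3-t)}{3t-1}\,dt=3\log3-\frac83\log2-\frac43=0.1141\ldots$$
By (2.6), whatever the generator, the claim rates and the discount rate,
$$\widehat V_i(30)-V_i(30)\le(1+e^{-88})\Delta<0.115 .$$

Table 2 of the arXiv version of [9] gives values for this model whose differences at $x=30$ are $1.087$ and $1.046$. The ranking of the treaties in that table is correct, but almost nine tenths of each difference, at least, must be numerical error.

**Example 5.3.** Suppose that $\bar F(y)\sim y^{-2}(\log y)^{-p}$ as $y\to\infty$. The variance is finite for $p>1$, whereas $\Delta$ is finite only for $p>2$. For $1<p\le2$ both diffusion models are well defined, yet no fixed amount of capital compensates for the restriction to proportional treaties at all discount rates.

### 5.2 A Surplus-Dependent Yield

The examples of [9] also use the payoff $E\int e^{-rt}c(X(t^-))\,dZ(t)$ with $c(x)=e^{-x}$. Theorem 2.2 has no analogue for this payoff.

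**Proposition 5.4.** *Let $c$ be positive, continuous and nonincreasing on $[0,\infty)$, with $c(\infty)=0$. Suppose that $Q$ is irreducible and $Y$ is not constant. Let $V^c$ and $\widehat V^c$ be the two values for this payoff when $\alpha(0)$ has law $\pi$. Then, for all $x,x'>0$,*
$$\liminf_{r\downarrow0}\ r\big(\widehat V^c(x)-V^c(x')\big)>0 .$$

**Proof.** The function $cg$ attains its maximum $\gamma$ at some $B>0$. For $\varepsilon>0$, put $\gamma_\varepsilon=\sup_sc(s)g(s+\varepsilon)$ and $W=U(\cdot+\varepsilon)-U(\varepsilon)$. Then $W\ge0$, $N[W]=1$ and $\gamma_\varepsilon W'\ge c$. As $c$ is nonincreasing, each payment earns at most $\gamma_\varepsilon$ times the resulting decrease of $W$. Itô's formula gives $V^c(x')\le\gamma_\varepsilon(W(x')+\bar\beta/r)$. Letting $r\downarrow0$ and then $\varepsilon\downarrow0$, we get $\limsup rV^c(x')\le\bar\beta\gamma$.

For the other treaty, let $\widehat U'=1/\widehat g$. Then $\widehat N[\widehat U]=1$. The maximizing retention is $\widehat g/\widehat g'$, which on $(0,B]$ is at most a constant multiple of the surplus. After paying out any initial excess over $B$, the argument for (4.3) applies with $\widehat U,\widehat g$ in place of $U,g$. It gives $\liminf r\widehat V^c(x)\ge\bar\beta c(B)\widehat g(B)$. Since $Y$ is not constant, $\eta(0+)>0$, and therefore $\widehat g(B)>g(B)$. $\Box$

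## 6 Further Remarks

The retained claim $Y\wedge(1/k)$ maximizes $a-ka^2/2$ over $0\le a\le Y$. Hence the upper bounds of Theorem 2.2 hold for every family of per-claim treaties with $0\le Y^u\le Y$. This includes capped retentions and combinations of the two treaties.

Following [9], we have normalized the safety loading in (2.1) to one. If the drift is multiplied by a loading $\theta>0$, then $\theta X$ satisfies (2.1) with claim rates $\theta^2\beta_i$. The sharp amount of capital becomes $\Delta/\theta$.

Our proofs use cheap reinsurance and a claim law common to all regimes. The latter assumption allows a single class $\mathcal C$ and a single top-up $\xi$ to serve every regime. We have not determined the sharp constant when the regime also changes the claim sizes.

## Appendix: Proof of Proposition 3.2

*Step 1: shooting.* The right-hand side of (3.2) is continuous, and locally Lipschitz in $(v,v')$, on the domain $\{x\ge0,\ v>f(x),\ v'>0\}$. Since $f'(\infty)<1$, for each $C\in\mathbb R$ the function $x+C$ solves (3.2) for large $x$. Let $v_C$ be its maximal continuation to the left within this domain. It is concave, with $v_C'\ge1$ and $v_C\le x+C$.

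Let $I$ be the set of $C$ for which $v_C$ reaches $x=0$ within the domain. This set is open, by continuous dependence. It contains no $C\le0$. It contains all large $C$, because then $x+C-f\ge a\mu$ everywhere. Thus $C_*=\inf I$ is finite and does not belong to $I$.

For $C\in I$, positivity and concavity give $v_C'(x)\le1+C/x$. By continuous dependence, $v=v_{C_*}$ satisfies $v'\le1+C_*/x$ on its interval of definition $(x_*,\infty)$. Rewrite (3.2) as
$$\Big(\frac1{v'}\Big)'=\frac{a\,\Theta(\zeta)}{v-f},\qquad \zeta=\frac{v-f}{av'}. \tag{A.1}$$

Suppose that $x_*>0$. Then $v'$ is bounded, so maximality forces $v-f\to0$ at $x_*$, and $v-f=O(x-x_*)$. Since $\Theta(0)>0$, the right-hand side of (A.1) is not integrable near $x_*$. This contradicts $0<1/v'\le1$. Hence $x_*=0$.

Suppose that $v(0+)>0$. Then the right-hand side of (A.1) is bounded near $0$. If $v'(0+)=\infty$, it follows that $1/v'=O(x)$, which contradicts the integrability of $v'$ near $0$. If $v'(0+)<\infty$, then $C_*\in I$, again a contradiction. Hence $v(0+)=0$. By (3.2), $v''$ is locally Lipschitz on $(0,\infty)$.

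*Step 2: the barrier.* Let $b=\inf\{x>0:v'(x)=1\}$. Beyond $b$ we have $v''=0$, so $\zeta\ge\mu$ there. Since $\zeta(0+)=0$, we have $b>0$. Moreover $\zeta(b)=\mu$, for otherwise $v''$ would vanish on a neighborhood of $b$.

On a component of $\{\zeta>\mu\}\cap(0,b)$, the derivative $v'$ would be constant. Then $\zeta$ would be convex there and equal to $\mu$ at both ends, which is impossible. Thus $\zeta\le\mu$ on $(0,b]$, and (3.2) gives
$$aN[v]=v-f\ \text{ on }(0,b],\qquad aN[v]=a\mu\le v-f\ \text{ on }[b,\infty). \tag{A.2}$$

*Step 3: monotonicity of $N[v]$.* By (A.2), it suffices to show that $v'\ge f'$ on $(0,b]$. This is clear if $f=0$. In general it holds at $b$, by (A.2). It also holds along a sequence tending to $0$, because $v-f$ is positive on $(0,\infty)$ and vanishes at $0$.

If it failed somewhere, there would be $0<x_1<x_2\le b$ with $f'>v'$ on $(x_1,x_2)$ and $f'=v'$ at both endpoints. Then $f''(x_1)\ge v''(x_1)$ and $f''(x_2)\le v''(x_2)$. Since $N$ is increasing in the second derivative and $f\in\mathcal C$,
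$$N[v](x_1)\le N[f](x_1)\le N[f](x_2)\le N[v](x_2).$$
But $aN[v]=v-f$ is strictly decreasing on $[x_1,x_2]$. This contradiction shows that $v\in\mathcal C$.

*Step 4: dependence on $f$.* The function $v-\tilde v$ is continuous, vanishes at $0$, and is eventually constant. Let $x_0$ be its smallest maximum point, and suppose that the maximum exceeds $\sup|f-\tilde f|$. Then $x_0>0$, and at $x_0$ we have $v'=\tilde v'$ and $v''\le\tilde v''$. Therefore, at $x_0$,
$$v-f>\tilde v-\tilde f\ge aN[\tilde v]\ge aN[v].$$
By (A.2), $x_0>b$. On $[b,x_0]$ we have $v'=1\le\tilde v'$, so $b$ is also a maximum point. This contradicts the choice of $x_0$. Exchanging $v$ and $\tilde v$ completes the proof. $\Box$
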